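# One Exponential per Dup

Claude

*Autonomous unpublished manuscript*

## Witness Bounds for Weighted NetKAT over Absorptive Semirings

**Abstract.** We study the length of shortest witnesses for $r$-reachability in weighted NetKAT. Exponential length is known to suffice when the semiring is *absorptive* (multiplication never improves a weight) and *selective* (addition returns one of its arguments). We determine what happens without selectivity. Fix a number $d\ge2$ of dups and a number $k\ge5$ of distinct weights. Over all thresholds and all policies of size $n$, header bits included, the worst case is a tower of $d-1$ exponentials in $\Theta(n)$. The lower bound holds over one fixed semiring, and the upper bound over every absorptive semiring. For commutative absorptive semirings, with $d$ and $k$ unrestricted, the worst case is doubly exponential in $n^{\Theta(1)}$. Finally, we construct an absorptive semiring with polynomial-time operations over which $r$-safety is elementary but $r$-reachability is Tower-complete.

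## 1 Introduction

Network verification is increasingly concerned with quantities such as latency, bandwidth, and reliability. Weighted NetKAT (wNetKAT), due to Suárez Acevedo et al. [1], models them by extending NetKAT [2] with weights from a semiring. It comes with generic procedures for two questions: $r$-safety ("Is the weight of every trace at most $r$?") and $r$-reachability ("Is the weight of some trace at least $r$?").

The reachability procedure needs the semiring to be both absorptive and selective. Under these hypotheses, cycles can be removed from any witness, which leaves a trace of exponential length. Selectivity is a real restriction, because it excludes incomparable weights. It fails for the Why semiring of [1], for products such as latency with bandwidth, and for the Pareto semirings of recent analyzers [4].

This paper asks how much of the small-witness property survives under absorption alone. We find that a bound independent of the semiring and the threshold still exists, but that it is non-elementary. Its height is set by the number of dups in the policy.

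Write $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. The packet fields are part of the input throughout. Our contributions are as follows:

- We give policies with $d\ge2$ dups, five weights, and size $O(d(b+d))$ for which some reachable threshold has no witness shorter than $\exp_{d-1}(b)$. A variant gives a doubly exponential bound over Pareto semirings of growing dimension (Section 3).
- We prove upper bounds for all absorptive semirings. They match the first lower bound when the numbers of dups and weights are fixed, and they are doubly exponential in the commutative case (Section 4).
- We construct one absorptive semiring with polynomial-time operations whose reachability problem is Tower-complete. Hence no generic procedure covers all absorptive semirings in elementary time (Section 5).

Proofs not given in the main text appear in the appendices.

## 2 Reachability Witnesses in wNetKAT

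In this section, we recall the parts of wNetKAT that we need and show why cycle removal depends on selectivity.

### 2.1 Background: Policies, Executions, and Traces

Fix an $\omega$-continuous semiring $(S,+,\cdot,\mathbf 0,\mathbf 1,\preceq)$. Policies are given by
$$p,q::=t\mid f\leftarrow v\mid\mathsf{dup}\mid p;q\mid s\odot p\mid p\oplus q\mid p^*,$$
where $t$ is a filter and $s\in S$. Write $\langle s\rangle$ for $s\odot\mathsf{skip}$, so that $s\odot p$ is equivalent to $\langle s\rangle;p$. A policy is then a regular expression whose atoms are filters, assignments, $\mathsf{dup}$, and weights.

An *execution* follows a path through this expression from an input packet, passing every filter it meets. Its *output* is the sequence of weights it meets, and its *weight* is their product. Its *trace* consists of the input packet, the packets $\pi_1,\dots,\pi_{m-1}$ logged by $\mathsf{dup}$, and the final packet $\pi_m$. We call $m$ the *length* of the trace. Unfolding the semantics of [1] by distributivity gives
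$$[\![p]\!](x)=\text{the sum of the weights of all executions with trace }x.$$

The *size* $n$ of a policy is its number of symbols plus the number of bits in a packet. Each weight or field name counts as one symbol. We use $d$ for the number of occurrences of $\mathsf{dup}$ and $k$ for the number of distinct weights.

**Definition 1 (Cutoff).** A *witness* for $r\in S$ is a trace $x$ with $[\![p]\!](x)\succeq r$. The *cutoff* $\mathrm{cut}(p)$ is the least $m\in\mathbb N\cup\{\infty\}$ such that every $r$ that has a witness has one of length at most $m$.

The two hypotheses of the reachability theorem of [1] are:

- *Absorption:* $s_1\succeq s_1\cdot s_2$.
- *Selectivity:* $s_1+s_2\succeq s_3$ iff $s_1\succeq s_3$ or $s_2\succeq s_3$.

Absorption says that $\mathbf 1$ is the greatest element. Deleting factors from a product therefore never decreases it. Absorption also gives $\mathbf 1+\mathbf 1=\mathbf 1$, so $+$ is the least upper bound and the safety theorem of [1] applies. Without absorption the cutoff can be infinite, as for $(1\odot\mathsf{dup})^*$ over the Arctic semiring.

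### 2.2 Why Cycle Removal Fails

Under both hypotheses, a witness has a single execution that meets the threshold. Removing its cycles gives $\mathrm{cut}(p)\le d\,|\mathsf{Pk}|+1$, where $\mathsf{Pk}$ is the set of packets. Without selectivity, several executions may have to share one trace.

**Example 1.** A hub $H$ is linked to switches $A$ and $B$, and $\mathit{hop}$ crosses a link and logs the packet. A monitor samples the packet once, using resource $a$ at $A$ or resource $b$ at $B$. Over the Why semiring, this is
$$\mathsf{sw}=H;\ \mathit{hop}^*;\ (a\odot\mathsf{sw}=A\ \oplus\ b\odot\mathsf{sw}=B);\ \mathit{hop}^*;\ \mathsf{sw}=H .$$
The route $H,A,H,B,H$ has weight $a\lor b$, although no execution does. Removing the cycle through $B$ is harmless for one execution and destroys the other.

Our lower bound nests this effect. Executions that force a part of the trace to be long also allow that part to serve as a label. Long labels are numerous, and demanding all of them forces an exponentially longer part.

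## 3 Lower Bounds on Witnesses

### 3.1 The Subword Semiring

Let $\Gamma=\{0,1,\bar0,\bar1,\#\}$. Write $y\sqsubseteq y'$ if $y$ is a *subword* of $y'$, that is, if it arises from $y'$ by deleting letters. Let ${\uparrow}y=\{y':y\sqsubseteq y'\}$.

**Definition 2 (Subword Semiring).** $\mathsf{Sub}$ consists of the upward-closed subsets of $\Gamma^*$, ordered by inclusion. Addition is union, multiplication is concatenation, $\mathbf 0=\emptyset$, and $\mathbf 1=\Gamma^*$.

This is an order-sensitive relative of the Why semiring. Letters are checks along a route, and a weight is the set of credential sequences that suffice to pass them.

By Higman's lemma [7], every element has finitely many minimal words and every increasing chain stabilizes. Hence $\mathsf{Sub}$ is $\omega$-continuous. It is absorptive, and its operations take polynomial time on lists of minimal words.

**Theorem 1 (Tower Lower Bound).** *For all $d,b\ge2$, there is a policy over $\mathsf{Sub}$ with $d$ dups, five distinct weights, and size $O(d(b+d))$ whose cutoff is at least $\exp_{d-1}(b)$.*

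### 3.2 The Policy

Let $h=d-1$. All fields are Boolean. There are $b$ data fields, and two fields $\mathsf{start}_i$ and $\mathsf{odd}_i$ for each $1\le i\le h$. We identify a letter with its upward closure and write $\prod_f$ for sequential composition over all fields:
$$
\begin{aligned}
\mathit{any}&\triangleq\textstyle\prod_f(f\leftarrow0\oplus f\leftarrow1)\\
\mathit{plain}&\triangleq\textstyle\prod_f(f=0;\langle0\rangle\oplus f=1;\langle1\rangle)\\
\mathit{barred}&\triangleq\textstyle\prod_f(f=0;\langle\bar0\rangle\oplus f=1;\langle\bar1\rangle)\\
\mathit{step}_i&\triangleq(\mathsf{if}\ \mathsf{odd}_i=1\ \mathsf{then}\ \mathit{barred}\ \mathsf{else}\ \mathit{plain});\ \mathsf{dup};\ \mathit{any}\\
\mathit{mark}&\triangleq\langle\#\rangle;\ \mathit{plain};\ \langle\#\rangle\\
p_{h,b}&\triangleq\mathit{any};\ \mathit{step}_h^*;\ \mathit{mark};\ \cdots;\ \mathit{step}_1^*;\ \mathit{mark};\ (\mathsf{dup};\mathit{any})^* .
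\end{aligned}
$$
The executions on a trace $\pi_1,\dots,\pi_m$ correspond to *markings* $1=a_h\le a_{h-1}\le\dots\le a_0\le m$. The output of a marking is
$$S_h\,\#\pi_{a_{h-1}}\#\ S_{h-1}\,\#\pi_{a_{h-2}}\#\ \cdots\ S_1\,\#\pi_{a_0}\# ,$$
with packets written as bit strings. The segment $S_i$ lists the packets at positions $a_i,\dots,a_{i-1}-1$, barring those with $\mathsf{odd}_i=1$. The weight of the trace is the upward closure of the set of these outputs.

### 3.3 The Threshold

A *level-0 block* is one of the $2^b$ data values. A *level-$(i+1)$ block* is a concatenation of all level-$i$ blocks, each once, in any order. If there are $c_i$ blocks of level $i$, then $c_{i+1}=c_i!\ge2^{c_i}$. A level-$h$ block therefore has length
$$N\ge c_{h-1}\ge\exp_h(b).$$

Fix a level-$h$ block. Its positions are partitioned into nested blocks, and we call the level-$i$ blocks inside one level-$(i+1)$ block *siblings*. Siblings have equal length and different data.

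Let $x^\star$ be a trace of length $N$ that carries these data. Set $\mathsf{start}_i=1$ exactly at the first position of each level-$i$ block. Let $\mathsf{odd}_i$ be constant on each level-$i$ block, alternating from one block to the next and starting with $1$.

Each position $t$ determines a marking of $x^\star$. Put $a_0=t$. For $1\le i<h$, let $B$ be the level-$i$ block containing $t$. Let $a_i$ be the first position of the sibling just before $B$, or of $B$ itself if there is none. Then $a_i\le a_{i-1}$, and $a_{i-1}$ lies in $B$. Call the output of this marking $y_t$.

**Lemma 1 (Rigidity).** *Let $t\le N$, and let $x$ agree with $x^\star$ at positions $1,\dots,t-1$. If the output of a marking $a'$ of $x$ is a subword of $y_t$, then $a'_0=t$ and $x$ agrees with $x^\star$ at position $t$.*

Intuitively, the segment $S_i$ of $y_t$ names the sibling before $B$, which forces the next mark into $B$. The proof is in Appendix A.

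To obtain Theorem 1, take $r={\uparrow}y_1\cup\dots\cup{\uparrow}y_N$. The trace $x^\star$ is a witness for $r$. By Lemma 1 and induction on $t$, every witness agrees with $x^\star$ at positions $1,\dots,N$.

### 3.4 Commutative Weights

Let $\mathsf{Par}_j$ be the Pareto semiring for $j$ additive costs. It consists of the upward-closed subsets of $\mathbb N^j$, with union and Minkowski sum, and it is commutative and absorptive. Here blocks can be told apart only by counting, so each level roughly squares the number of blocks.

**Theorem 2 (Commutative Lower Bound).** *For every $d\ge2$, there is a policy of size $O(d^2)$ over some $\mathsf{Par}_j$ with $j=O(d^2)$ whose cutoff is at least $\exp_2(d-2)$.*

## 4 Upper Bounds on Witnesses

We now show that these examples are essentially the worst possible.

**Theorem 3 (Cutoff).** *Let $p$ be a policy of size $n$ over an absorptive semiring, with at most $d\ge2$ dups and at most $k\ge1$ distinct weights. Then*
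$$\mathrm{cut}(p)\le\exp_{d-1}\!\big(n\cdot2^{O(d(k+\log d))}\big).$$
*If multiplication is commutative, then $\mathrm{cut}(p)\le\exp_2(O(n^3))$. The hidden constants are absolute.*

**Corollary 1.** *For fixed $d\ge2$ and $k\ge5$, the largest cutoff of such a policy of size at most $n$ is $\exp_{d-1}(\Theta(n))$. Over commutative absorptive semirings, with $d$ and $k$ unrestricted, it is $\exp_2(n^{\Theta(1)})$.*

The number of dups matters because $\mathsf{dup}$ logs the entire packet. At a logged position, two executions on the same trace can differ only in which dup they are at. The executions thus form a layered graph of width $d$, and we argue by induction on this width.

### 4.1 Systems

The induction needs a more general model than wNetKAT automata. Let $X$ be the set of weights of $p$, and let $\ell=n2^n$. For a word $o\in X^*$, write $\mathrm{wt}(o)$ for its product in $S$.

**Definition 3 (System).** A *system* is a finite directed graph without parallel edges, together with a list of *components*. A component assigns a set of states to each vertex. To each edge $\alpha\to\beta$ it assigns *transitions* $(q,o,q')$ and *exits* $(q,o)$. Here $q$ is a state at $\alpha$, $q'$ is a state at $\beta$, and $o\in X^*$ has length at most $\ell$. The *width* is the largest number of states that one component has at one vertex.

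A *run* on a path is a matching sequence of transitions of one component. An *exit run* is a run on a proper prefix of the path, followed by an exit on the next edge. Outputs and weights are defined as for executions. For $Z\subseteq X$, a *$Z$-run* is a run with output in $Z^*$.

**Definition 4 (Domination).** Let $u$ and $u'$ be paths with the same first vertex and the same last vertex.

- $u'$ *dominates* $u$ if every run on $u$ is matched by a run on $u'$ with the same component, the same first and last states, and at least the same weight.
- $u'$ *exit-dominates* $u$ if every exit run on $u$ is matched by an exit run on $u'$ with the same component, the same first state, and at least the same weight.

Consider all systems of width at most $d$ with at most $v$ vertices and $c$ components. Let $\mathrm{Thru}_d(v,c)$ be the least positive integer, or $\infty$, such that every path in such a system is dominated by a path with at most that many edges. Define $\mathrm{Exit}_d(v,c)$ likewise for exit-domination. In both definitions we allow weights to be evaluated in $S$ or in its opposite semiring, so that systems can be reversed.

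**Lemma 2 (From Policies to Systems).** $\mathrm{cut}(p)\le\mathrm{Thru}_d(2^n,1)+2$.

### 4.2 Induction on the Width

Let $\gamma(j)$ be the number of distinct values $\mathrm{wt}(o)$ with $|o|\le j$. We always have $\gamma(j)\le2^{kj}$, and $\gamma(j)\le(j+1)^k$ in the commutative case. Given $d$, $v$, and $c$, put
$$H=cd^22^k,\qquad v^+=v2^H,\qquad c^+=cd2^{k+1}.$$

**Lemma 3 (Width One).** $\mathrm{Exit}_1(v,c)\le v(v^2+1)$.

**Lemma 4 (Runs from Narrower Exit Runs).** *Let $d\ge2$, $g=\mathrm{Exit}_{d-1}(v^+,c^+)$, and $K=d2^{k+1}\ell g$. Then*
$$\mathrm{Thru}_d(v,c)\le\big(K\,(v^22^H+2)^4\big)^{H+3}.$$

**Lemma 5 (Exit Runs from Runs).** *Let $d\ge2$, $T=\mathrm{Thru}_d(v^+,c^+)+1$, $R=d2^k\ell T$, and $\Lambda=vc\,(2\gamma(\ell T)+2)^{d2^k}$. Then*
$$\mathrm{Exit}_d(v,c)\le T(R\Lambda+1).$$

The last two lemmas share one idea. A long run uses some set $Z$ of weights over and over, so it can afford any short $Z$-run. Once it meets a state that is reachable by a $Z$-run, we can reroute it. As long as it avoids those states, it lives in a system of smaller width.

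For fixed $d$, $k$, and $c$, only the term $\gamma(\ell T)$ grows faster than a polynomial. This term costs one exponential per dup, and it is polynomial when weights commute. Appendix B proves the lemmas and solves the recurrence.

## 5 The Complexity of Reachability

The threshold in Theorem 1 is itself very large, so that theorem does not yet bound running time in terms of the input. We now give a semiring in which short thresholds have the same effect.

Call a computable semiring *polynomial-time* if $+$, $\cdot$, star, and $\preceq$ are computable in polynomial time. Tower is the class of problems decidable in time $\exp_{f(m)}(1)$ on inputs of length $m$, for some elementary $f$. Completeness is under elementary many-one reductions [8].

**Theorem 4 (Tower-Completeness).** *Over every polynomial-time absorptive semiring, $r$-safety is elementary and $r$-reachability is in Tower. There is a polynomial-time absorptive semiring $\mathsf{Lock}$ over which $r$-reachability is Tower-complete.*

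The semiring $\mathsf{Lock}$ is built for this purpose. It extends $\mathsf{Sub}$ with a token for each Turing machine and each height $h$. On the weights of traces, the token opens when the weight contains $y_1,\dots,y_m$ and the machine halts within $m$ steps. Such a weight has at least $m$ minimal words, so the test is cheap. The difficulty lies in finding a trace that supplies the weight. Appendix C gives the construction.

## 6 Related Work

The closest result is the reachability theorem of Suárez Acevedo et al. [1], which builds on the threshold procedures of Almagor, Boker, and Kupferman [3]. Cycle removal also computes sums over all paths in absorptive semirings [13]. Such sums let each execution choose its own trace, whereas our bounds arise from executions that must share one.

Two later papers extend the range of weights used in network verification. Lu et al. [4] develop Pareto semirings, including ones whose weights carry event logs, for the dup-free fragment. Nevatia and Basin [5] treat networks of weighted pushdown systems and use languages closed under the subword order as weights. Their traces are sequences of transitions and so determine a single run.

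Well-quasi-orders have been applied to weighted automata before. For instance, Kirsten [12] uses Dickson's lemma to prove that supports are regular over commutative zero-sum-free semirings. The general length bounds for Higman's lemma are multiply recursive [9], and our upper bound does not use that lemma. We know of no earlier non-elementary lower bound, or matching upper bound, for witnesses over absorptive semirings.

Our proofs borrow three ideas. Nested enumerations are a classical source of towers, going back to Stockmeyer [10]. Here they are enforced using only nondeterminism and a lower threshold. Lowering the width of a run graph by deleting a set that meets every layer resembles the rank argument of Kupferman and Vardi [11]. Finally, Lemma 4 uses Jecker's Ramsey theorem for finite monoids [6].

## 7 Conclusion

Absorption alone bounds the length of shortest reachability witnesses in wNetKAT. Selectivity makes the bound exponential, and commutativity makes it doubly exponential. With neither, each additional dup can cost a further exponential.

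Three questions remain open. When the number of weights is unbounded, our general bounds differ by one exponential. Our lower bounds use a growing number of header bits, and we have not determined the worst case for a fixed packet space. Finally, we do not know whether reachability is Tower-hard over a semiring of independent practical interest.

## A Lower Bounds

### A.1 Proof of Lemma 1

Let $a$ and $S_i$ be the marking and segments of $y_t$, and let $S'_i$ be the segments of $a'$. Both outputs contain exactly $2h$ letters $\#$, so the embedding matches these letters in order. All packets have the same number of bits. Hence:

1. $S'_i\sqsubseteq S_i$ for $1\le i\le h$.
2. The packet of $x$ at $a'_i$ equals the packet of $x^\star$ at $a_i$, for $0\le i<h$.

Adding up the lengths in (1) gives $a'_0\le t$. If $a'_0=t$, then (2) finishes the proof. So suppose that $a'_0<t$. All marks of $a'$ then lie in the prefix on which $x$ and $x^\star$ agree.

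We show by downward induction on $i$ that $a'_i$ lies in the level-$(i+1)$ block containing $t$. This is trivial for $i=h-1$. Assume it for some $i\ge1$, and let $B$ be the level-$i$ block containing $t$. Since $a'_{i-1}<t$, it suffices to show that $a'_{i-1}$ does not come before $B$.

*Case: $B$ is the first of its siblings.* By the induction hypothesis, $a'_i$ does not come before $B$. Neither does $a'_{i-1}\ge a'_i$.

*Case: a sibling $C$ comes just before $B$.* Here $a_i$ starts $C$ and $a_{i-1}$ lies in $B$. By (2), $a'_i$ starts a level-$i$ block $C'$ with the same $\mathsf{odd}_i$ value as $C$, while $a'_{i-1}$ has the opposite value. So $C'$ ends before $a'_{i-1}$, and $S'_i$ lists all of $C'$.

Now keep only the barred letters or only the plain letters, whichever kind $C$ is written in. What remains of $S_i$ is exactly the listing of $C$. By (1), the listing of $C'$ is a subword of it. The two listings have equal length, so $C'$ and $C$ carry the same data. By the induction hypothesis they lie in the same level-$(i+1)$ block, and therefore $C'=C$. Thus $a'_{i-1}$ comes after $C$, as required.

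For $i=0$, we find that $a'_0$ and $t$ are distinct positions of one level-1 block. By (2) they carry the same data value, a contradiction. ∎

### A.2 Proof of Theorem 2

Take $p_{h,3}$ with $h=d-1$. Replace $\langle\#\rangle$ by $\mathsf{skip}$. Give every other *occurrence* of a weight its own coordinate, and replace it by the upward closure of the corresponding unit vector. There are $O(d^2)$ coordinates, and the output of a marking is now a vector of counts.

We change the blocks so that siblings have different *sums* of data values. The level-0 blocks are $0,\dots,7$, so $c_0=8$. Suppose that we have $c_i$ blocks of level $i$, of equal length, whose sums are consecutive integers. Concatenations of $c_i/2$ distinct such blocks realize $c_i^2/4+1$ consecutive sums. Keep one concatenation for each of the first $c_{i+1}=c_i^2/4$ sums. Then $c_i=4\cdot2^{2^i}$, and a level-$h$ block has length $N\ge c_{h-1}/2\ge\exp_2(d-2)$.

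Define $x^\star$ and $y_t$ as before. The proof of Lemma 1 goes through with the componentwise order in place of $\sqsubseteq$:

- The coordinates of $\mathit{step}_i$ give $|S'_i|\le|S_i|$, and hence $a'_0\le t$.
- The coordinates of each $\mathit{mark}$ give (2).
- In the second case, each field takes each value at most as often in $C'$ as in $C$. The two blocks have equal length, so these counts agree. The sums therefore agree, and $C'=C$.

The upward closure of $\{y_1,\dots,y_N\}$ thus has a witness, but none shorter than $N$. ∎

## B Upper Bounds

Both domination relations are transitive. To prove a bound, it therefore suffices to shorten every path that exceeds it. Domination is also preserved when the same paths are attached on either side.

The *letter set* of a run is the set of letters in its output. We use the following consequence of absorption.

> **(∗)** If a run $\rho$ contains $j$ disjoint stretches whose letter set is exactly $Z$, then $\mathrm{wt}(z)\succeq\mathrm{wt}(\rho)$ for every $z\in Z^*$ with $|z|\le j$.

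Indeed, $z$ embeds into the output of $\rho$ using one letter from each stretch.

### B.1 Proof of Lemma 2

A dup-free stretch of an execution with more than $\ell$ atoms meets some occurrence of an atom twice with the same packet. Cutting out the part in between preserves the trace and does not lower the weight. So $[\![p]\!](x)$ is the least upper bound over the executions whose dup-free stretches have at most $\ell$ atoms.

Take the complete graph on $\mathsf{Pk}$, with loops. Take one component whose states at each vertex are the occurrences of $\mathsf{dup}$. Put $(q,o,q')$ on $\alpha\to\beta$ if such a stretch, with output $o$, leads from $q$ with packet $\alpha$ to $q'$ with packet $\beta$.

The logged packets of a trace of length $m\ge2$ form a path with $m-2$ edges. Replace this path by a dominating one, keeping the input and final packets. Each execution keeps its parts before the first dup and after the last dup, and its middle part is matched by domination. So the weight of the trace does not decrease. ∎

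### B.2 Proof of Lemma 3

A path with at least $v(v^2+1)$ edges contains $v^2+1$ disjoint windows of $v$ edges. One window contains no first occurrence of an edge. That window contains a cycle, which we delete.

An exit run that exits before the cycle is unaffected. One that exits after the cycle has the same state at both ends of it, because the width is one, so it can skip the cycle. One that exits on an edge of the cycle can take the same exit at the first occurrence of that edge, which precedes the window. In the last two cases we only delete factors from the weight. ∎

### B.3 Zones

Fix a system of width at most $d$ with at most $v$ vertices and $c$ components, and fix a vertex $\alpha$.

A *probe* is a triple $\theta=(A,q,Z)$, where $A$ is a component, $q$ is a state of $A$ at $\alpha$, and $Z\subseteq X$. For a path $u$ from $\alpha$, the *zone* $\theta(u)$ is the set of last states of the $Z$-runs of $A$ on $u$ that start in $q$. If $\theta(u)\ne\emptyset$, then every prefix of $u$ has a nonempty zone. A run or exit run of $A$ on $u$ *meets* $\theta$ at a position if its state there lies in the zone of the corresponding prefix.

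The *profile* of $u$ consists of its last vertex and its zones for all probes. There are at most $v^+$ profiles. When a path is extended by an edge, its new profile depends only on the old profile and that edge. The profiles thus form a graph. Paths of this *profile graph* that start at the profile of the empty path correspond bijectively to paths from $\alpha$, and we identify the two.

For a probe $\theta$ of $A$, we define a component $A\setminus\theta$ over the profile graph. At a profile where the zone of $\theta$ is nonempty, its states are the states of $A$ outside that zone. At other profiles it has no states. It inherits the transitions of $A$ between its states. Its width is at most $d-1$.

### B.4 Proof of Lemma 4

We first shorten the part of a run that follows a zone.

**Claim.** *For every path $u$ from $\alpha$, there is a path $u^{\mathrm R}$ with the same endpoints and at most $g$ edges that has the following property. Let $\theta=(A,q,Z)$ satisfy $\theta(u)\ne\emptyset$. Let $\rho$ be a run of $A$ on $u$ that meets $\theta$ at some position, and let $\rho'$ be its part from that position on. Then $u^{\mathrm R}$ has a run of $A$ from $q$ to the last state of $\rho$ whose weight is at least $\mathrm{wt}(z)\,\mathrm{wt}(\rho')$, for some $z\in Z^*$ with $|z|\le\ell g$.*

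*Proof.* Reverse the profile graph and all components $A\setminus\theta$, passing to the opposite semiring. As the exits of $A\setminus\theta$, take the reversed transitions of $A$ that lead from the zone of $\theta$ to a state of $A\setminus\theta$. This system has width at most $d-1$, at most $v^+$ vertices, and at most $c^+$ components. Choose $u^{\mathrm R}$ with at most $g$ edges so that its reversal exit-dominates the reversal of $u$. In particular, $u^{\mathrm R}$ and $u$ have the same profile.

We may assume that $\rho'$ begins at the last position where $\rho$ meets $\theta$, since shortening $\rho'$ does not lower its weight. If this position is the end of $u$, then the last state of $\rho$ lies in $\theta(u)=\theta(u^{\mathrm R})$, and a $Z$-run suffices.

Otherwise, the reversal of $\rho'$ is an exit run of the reversed system. Its match, read forwards, is a run of $A$ on a suffix of $u^{\mathrm R}$. This run starts in the zone, ends in the last state of $\rho$, and has weight at least $\mathrm{wt}(\rho')$. Prepend a $Z$-run from $q$. Its output has at most $\ell g$ letters. ∎

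Applied to the reversed system, the claim gives a path $u^{\mathrm L}$ with the mirrored property.

To find a place where both paths can be used, we need two results of Jecker. For a finite monoid $\mathcal M$, let $L(\mathcal M)$ be the greatest length of a sequence of distinct elements $1=e_1,e_2,\dots$ with $e_ie_j=e_{\max(i,j)}$ for all $i,j$.

> **Theorem ([6], Theorems 1 and 2).** Every word over $\mathcal M$ of length $(K|\mathcal M|^4)^{L(\mathcal M)}$ contains $K$ consecutive nonempty factors that evaluate to the same idempotent. For the monoid of Boolean $d\times d$ matrices, $L=(d^2+d+2)/2$.

Number the states of each component at each vertex from $1$ to at most $d$. The *type* of a nonempty path consists of its endpoints and of one Boolean $d\times d$ matrix for each pair $(A,Z)$. The matrix records which states are joined by a $Z$-run of $A$ on the path. Tuples of this shape multiply coordinatewise when their endpoints match, and give a zero element otherwise. With this zero and an identity adjoined, they form a monoid $\mathcal M$ of size at most $v^22^H+2$.

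Consider a sequence $e_1,e_2,\dots$ as above. Its members other than the identity and zero all start and end at one vertex. Each of the at most $c2^k$ matrix coordinates never returns to an earlier value, so by Jecker's second result it changes at most $(d^2+d)/2\le d^2$ times. Hence $L(\mathcal M)\le H+3$.

A path exceeding the bound of the lemma therefore has a factor $u=u_1\cdots u_K$ whose pieces are nonempty and have the same idempotent type. All pieces start and end at one vertex $\alpha$, and every nonempty concatenation of pieces has that same type. We show that $u^{\mathrm L}u^{\mathrm R}$ dominates $u$. This suffices, because it has at most $2g<K$ edges.

Let $\rho$ be a run of a component $A$ on $u$. Some state $q$ occurs at more than $K/d$ of the $K+1$ piece boundaries. So $\rho$ contains $K/d=2^k\cdot2\ell g$ consecutive loops at $q$, and $2\ell g$ of these loops have the same letter set $Z$. Write $\rho=\rho_1\rho_2\rho_3$, where $\rho_2$ runs from the first to the last boundary with state $q$.

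Since types agree, every concatenation of pieces has a $Z$-run from $q$ to $q$. For $\theta=(A,q,Z)$, it follows that $\theta(u)\ne\emptyset$ and that $\rho$ meets $\theta$ where $\rho_3$ begins. The mirrored statements hold where $\rho_1$ ends.

The claim and its mirror image now give a run on $u^{\mathrm L}$ that ends in $q$ and a run on $u^{\mathrm R}$ that starts in $q$. Their concatenation has the same first and last states as $\rho$. For some $z,z'\in Z^*$ with $|zz'|\le2\ell g$, its weight is at least
$$\mathrm{wt}(\rho_1)\,\mathrm{wt}(zz')\,\mathrm{wt}(\rho_3).$$
By (∗), $\mathrm{wt}(zz')\succeq\mathrm{wt}(\rho_2)$, so this weight is at least $\mathrm{wt}(\rho)$. ∎

### B.5 Proof of Lemma 5

Let $u$ have at least $T(R\Lambda+1)$ edges, and take $R\Lambda+1$ disjoint windows of $T$ edges in it. Inside a window, probes and zones are taken from the start of that window.

*Choosing a window.* Let $\sigma$ be an exit run of a component $A$ on a window $W$. Its *label* records the first vertex of $W$, the component $A$, and two items for each probe $\theta$ of $A$:

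- whether $\theta(W)$ is empty;
- the weight of the part of $\sigma$ from its first meeting with $\theta$ onwards, or the fact that $\sigma$ never meets $\theta$.

There are at most $\Lambda$ labels. A window *carries* the labels of its exit runs. For each label, discard the first $R$ windows that carry it. Some window $W$ remains, and every label that it carries is carried by $R$ earlier windows.

*Shortening it.* Form the profile graph from the first vertex of $W$. Equip it with the original components and with all components $A\setminus\theta$. Add to each $A\setminus\theta$ a state $\mathsf{done}$ at every vertex, with a transition $(\mathsf{done},\varepsilon,\mathsf{done})$ on every edge. For each exit $(q,o)$ of $A$ from a state of $A\setminus\theta$, add a transition $(q,o,\mathsf{done})$.

This system has width at most $d$, at most $v^+$ vertices, and at most $c^+$ components. In it, $W$ is therefore dominated by a path $W'$ with fewer than $T$ edges. Let $u'$ be $u$ with $W$ replaced by $W'$.

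*Matching exit runs.* Let $\rho$ be an exit run of a component $A$ on $u$. If it exits before $W$, it is unaffected. If it exits after $W$, its part on $W$ is matched by domination in $A$.

So suppose that $\rho$ exits inside $W$, and let $\sigma$ be its part on $W$. There are $R$ earlier windows that carry the label of $\sigma$. They start at the same vertex as $W$, and $\rho$ crosses all of them. Since $R=d2^k\ell T$, there are $\ell T$ among them that $\rho$ enters in the same state $q$ and crosses with the same letter set $Z$. Let $W_1$ be the first of these, and put $\theta=(A,q,Z)$. The run $\rho$ itself shows that $\theta(W_1)\ne\emptyset$. The shared label then gives $\theta(W)\ne\emptyset$.

*Case: $\sigma$ never meets $\theta$.* Then $\sigma$ yields a run of $A\setminus\theta$ on $W$ with the same weight that ends in $\mathsf{done}$. The matching run on $W'$ starts in the same state and enters $\mathsf{done}$ through an exit. It gives an exit run of $A$ on $W'$ of weight at least $\mathrm{wt}(\sigma)$, which we use in place of $\sigma$.

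*Case: $\sigma$ meets $\theta$.* Write $\rho=\rho_1\rho_2\rho_3$, where $\rho_1$ ends at the start of $W_1$ and $\rho_3$ begins where $\sigma$ first meets $\theta$. By the shared label, some exit run on $W_1$ meets $\theta$ and has weight exactly $\mathrm{wt}(\rho_3)$ from that point on. That point is reached from $q$ by a $Z$-run, whose output $z$ has at most $\ell T$ letters.

Follow $\rho_1$, then this $Z$-run, and then the rest of that exit run. The result exits inside $W_1$, so it is an exit run on $u'$. Its weight is $\mathrm{wt}(\rho_1)\,\mathrm{wt}(z)\,\mathrm{wt}(\rho_3)$. The run $\rho_2$ crosses $\ell T$ windows with letter set $Z$, so (∗) shows that this weight is at least $\mathrm{wt}(\rho)$. ∎

### B.6 Proof of Theorem 3

Start from Lemma 2, and alternate Lemmas 4 and 5 until Lemma 3 applies. This takes $2d-3$ steps. Throughout, we have $c\le c_{\max}=(d2^{k+1})^{2d}$ and $\log_2v\le n+2d^32^kc_{\max}$.

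Put $D=2^n$, so that $\ell\le D^2$. We omit the arguments $(v,c)$ that arise along the way. For some $E=2^{O(d(k+\log d))}$ with $E\ge k$, the three lemmas give
$$\mathrm{Exit}_1\le D^E,\qquad\mathrm{Thru}_j\le(D\cdot\mathrm{Exit}_{j-1})^E,\qquad\mathrm{Exit}_j\le\big(D\cdot\mathrm{Thru}_j\cdot\gamma(D^3\,\mathrm{Thru}_j)\big)^E .$$
Writing $F_j=\mathrm{Thru}_j$, we obtain
$$F_2\le D^{2E^2},\qquad F_{j+1}\le\big(D^2F_j\,\gamma(D^3F_j)\big)^{E^2}\quad(2\le j<d).$$

*General case.* Since $\gamma(i)\le2^{ki}$, we have $F_{j+1}\le2^{aF_j}$ for $a=(k+1)E^2D^3$. As $2a\le2^a$, it follows that $2aF_{j+1}\le2^{2aF_j}$. Hence
$$\mathrm{cut}(p)\le F_d+2\le2aF_d\le\exp_{d-2}(2aF_2)\le\exp_{d-1}(O(nE^2)).$$

*Commutative case.* Since $\gamma(i)\le(i+1)^k$, we have $\log(DF_{j+1})\le O(kE^2)\cdot\log(DF_j)$. Therefore $\log F_d\le n\cdot2^{O(d^2(k+\log d))}$. We may take $d,k\le\max(n,2)$, so this is $2^{O(n^3)}$. ∎

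## C Proof of Theorem 4

### C.1 Membership

In a polynomial-time semiring, each operation raises the length of a code to at most a fixed power. A sequence of $j$ operations thus takes time elementary in $j$ and the input length. The safety procedure of [1] uses elementarily many operations, so it runs in elementary time.

For reachability, enumerate all traces up to the bound of Theorem 3. Evaluate each trace by summing over the finitely many executions retained in B.1, and compare the result with $r$. The total time is elementary in that bound and the input length, so the problem is in Tower.

### C.2 A Monotone Test

An *instance* $e$ consists of a Turing machine $M$ and a number $h\ge1$ in unary. The machine runs on empty input and takes at least one step.

We use the construction of Section 3 with $b=2$. Order the blocks of each level lexicographically, and build $x^\star$ from the first block of level $h$. This fixes $N\ge\exp_h(2)$ and the words $y_1,\dots,y_N$.

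For $U\in\mathsf{Sub}$, let $m(U)$ be the largest $m\le N$ with $y_1,\dots,y_m\in U$. Call $U$ *crowded* if some word of $U$ is a subword of two of the words $y_1,\dots,y_{m(U)}$. Say that $U$ *passes* $e$ if $U$ is crowded or $M$ halts within $m(U)$ steps. If $U$ passes $e$, so does every larger element.

**Lemma 6.** *Passing is decidable in time polynomial in the sizes of $U$ and $e$. Moreover, $[\![p_{h,2}]\!](x)$ passes $e$ for some trace $x$ if and only if $M$ halts within $N$ steps.*

*Proof.* The first $\min(j,N)$ packets of $x^\star$ are computable in time polynomial in $j$ and $h$. To see this, let $i\le h$ be the largest level whose blocks have length at most $j$. The case $i=0$ is immediate. Otherwise, for each level below $i$, all blocks of that level fit into one level-$i$ block, so these levels can be listed in turn. Successive permutations then produce as many level-$i$ blocks as are needed. The fields for levels above $i$ describe a first block. The word $y_t$ can be read off the first $t$ packets.

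Suppose that $U$ has $s$ minimal words. Compute $y_t$ for $t\le\min(s+1,N)$. If $m(U)\ge s+1$, then $U$ is crowded by the pigeonhole principle. Otherwise we know $m(U)\le s$. We then test crowdedness on the minimal words and simulate $M$ for $m(U)$ steps.

For the second statement, let $U=[\![p_{h,2}]\!](x)$. By Lemma 1 and induction, $x$ agrees with $x^\star$ up to position $m(U)$. Also by Lemma 1, a marking whose output is a subword of $y_t$, with $t\le m(U)$, has its last mark at $t$. Every word of $U$ has the output of some marking as a subword, so $U$ is not crowded. Finally, $m(U)\le N$, with equality for $x=x^\star$. ∎

### C.3 The Semiring

*Tokens* form a lattice with least element $\bot$ and greatest element $\top$. In between are elements $\mathsf{key}_e<\mathsf{open}_e$ for each instance $e$. Tokens of different instances are incomparable.

The elements of $\mathsf{Lock}$ are a greatest element $\mathbf 1$ and the pairs $(U,\kappa)$, where $U\in\mathsf{Sub}$ and $\kappa$ is a token. We exclude $(U,\mathsf{key}_e)$ whenever $U$ passes $e$. Pairs are ordered componentwise, and $\mathbf 0=(\emptyset,\bot)$.

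- To add two pairs, take their componentwise join. If the result is an excluded pair $(U,\mathsf{key}_e)$, replace its token by $\mathsf{open}_e$. Any sum involving $\mathbf 1$ is $\mathbf 1$.
- The product of two pairs is $(U,\kappa)\cdot(U',\kappa')=(UU',\bot)$, and $\mathbf 1$ is neutral.

Because passing is monotone, addition is the least upper bound. Multiplication is associative, $\mathbf 0$ annihilates, and a product lies below both of its factors. Distributivity for three pairs is inherited from $\mathsf{Sub}$, since products discard tokens. The only other nontrivial cases are $s(\mathbf 1+s')=s=s+ss'$ and its mirror image, which hold because products lie below their factors.

Increasing chains stabilize in both coordinates. So $\mathsf{Lock}$ is an $\omega$-continuous absorptive semiring, and every star equals $\mathbf 1$. By Lemma 6, its elements are recognizable in polynomial time and its operations take polynomial time.

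### C.4 The Reduction

Given $e$, let $p'$ be $p_{h,2}$ with each weight $U$ replaced by $(U,\bot)$. Define
$$p_e\triangleq p'\ \oplus\ (\emptyset,\mathsf{key}_e)\odot\big(\mathit{any};(\mathsf{dup};\mathit{any})^*\big),\qquad r_e\triangleq(\emptyset,\mathsf{open}_e).$$
Both have size polynomial in $e$. The pair $(\emptyset,\mathsf{key}_e)$ is allowed because $M$ takes at least one step. Every trace $x$ satisfies
$$[\![p_e]\!](x)=\big([\![p_{h,2}]\!](x),\bot\big)+(\emptyset,\mathsf{key}_e).$$
This weight is at least $r_e$ exactly when $[\![p_{h,2}]\!](x)$ passes $e$. By Lemma 6, $p_e$ is $r_e$-reachable if and only if $M$ halts within $N$ steps.

Now take a language in Tower and an input $w$. Let $M$ run the decider for the language on $w$, halt if it accepts, and loop otherwise. Choose $h$, elementary in $|w|$, so large that $M$ halts within $\exp_h(2)\le N$ steps if it halts at all. Then $w$ belongs to the language if and only if $p_e$ is $r_e$-reachable. ∎
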